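# How Hard Is It to Find the Worst Dataset? Approximation Thresholds for Minimizing the Vendi Score

Claude

*Autonomous unpublished manuscript*

| Fraction kept, $1/r$ | Hard to achieve | Achievable | Greedy minimization, worst case |
|---|---|---|---|
| 20% | $1.24$ | $5+\epsilon$ | unbounded |
| 10% | $1.71$ | $10+\epsilon$ | unbounded |
| 5% | $2.58$ | $20+\epsilon$ | unbounded |
| $r\to\infty$ | $(1-o(1))\dfrac{r}{e\ln r}$ | $(1+o(1))\dfrac{r}{e\ln r}$ | unbounded |

**Table 1. Approximation factors for the least Vendi score.** Hardness assumes the Unique Games Conjecture for class-balanced selection, and the Small-Set Expansion Hypothesis for selection by size alone.

## Abstract

Testing a data appraisal function requires subsets of low value as well as subsets of high value. Bilmes, Bhatt and Das obtain high-Vendi subsets by submodular maximization, but use a greedy heuristic with no guarantee for the low end. We determine, asymptotically, the best guarantee available there. Suppose that $k$ of $n$ unit-norm samples are to be chosen, possibly under class quotas, and let $r=n/k$. We give a randomized polynomial-time algorithm whose subset has order-one Vendi score at most $(1+o(1))\,r/(e\ln r)$ times the minimum, as $r\to\infty$. The bound is independent of the embedding dimension, and all quotas are met exactly. The factor is optimal, including the constant $1/e$. Improving it is NP-hard for class-balanced selection under the Unique Games Conjecture, and for a plain size constraint under the Small-Set Expansion Hypothesis. We also show that the Lovász relaxation loses at most a factor $r$, whereas greedy minimization can lose $\Omega(k/\ln^5k)$ from every starting sample, already at $r=2$. The main algorithm rests on two trace inequalities that bound the optimum and the rounded solution by the same quadratic form.

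## 1 Introduction, Background, and Low-Value Subsets

Bilmes, Bhatt and Das [1] show that the log Vendi score [2] is submodular, and they compare appraisal functions on subsets spanning as wide a range of scores as possible. They reach the top of the range by greedy maximization. To reach the bottom, they repeatedly add a sample of least gain. They note that this rule has no guarantee, and report values close to those of a slower minimum-norm-point method. We ask what an efficient replacement for this rule could guarantee.

Let $v_1,\dots,v_n$ be unit vectors spanning $\mathbb R^m$. This covers every positive semidefinite (PSD) kernel matrix $K$ with unit diagonal. Write
$$P_i=v_iv_i^\top,\qquad S_X=\sum_{i\in X}P_i,\qquad A_x=\sum_i x_iP_i,\qquad c(A)=\operatorname{tr}[A\ln A].$$
The samples are partitioned into classes $V_u$ with integer quotas $1\le k_u\le |V_u|$. A set $X$ is *feasible* if $|X\cap V_u|=k_u$ for all $u$. A single class gives a plain size constraint. Put $k=\sum_u k_u$ and $r=n/k$.

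The Vendi score is the exponential of the von Neumann entropy of $S_X/k$, so
$$\ln \mathrm{VS}(X)=\ln k-c(S_X)/k. \tag{1}$$
The set function of [1], with the normalization $K/n$, equals $(\ln r+\ln \mathrm{VS}(X))/r$ on feasible sets and has the same minimizers. Let $O$ be a feasible minimizer and $\mathrm{OPT}=\mathrm{VS}(O)$. Since $1\le \mathrm{VS}\le k$, a factor $k$ is trivial. Our main results, Theorems 3 and 6, identify the best factor as $(1+o(1))\,r/(e\ln r)$, under the complexity assumptions stated above.

We know of no earlier approximation or hardness factor for this problem. General results on size-constrained submodular minimization involve factors of order $\sqrt{n/\ln n}$ [3], which would apply to the logarithm of the score. The minimum-norm point gives exact minimizers, but only at certain sizes determined by the instance [4]. For the related problem of finding many points in a low-dimensional subspace, Hardt and Moitra [5] give an algorithm and hardness based on small-set expansion.

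The closest quantitative results concern quadratic objectives. The order $r/\ln r$ is known, up to constant factors, for binary constraint satisfaction over $r$ symbols [6, 7] and for densest subgraph at density $1/r$ [8]. Our objective is a matrix entropy. Determining the constant requires controlling it to an additive $o(1)$, in every dimension.

Several ingredients come from earlier work. Rounding by high Gaussian thresholds is standard for the problems just mentioned. Our Unique Games reduction uses the long-code and influence-decoding scheme of [6]. Our second reduction uses randomly permuted tuples of vertices, as in [9, 10]. The analysis of both adapts the tensorization argument for strong data processing inequalities, which go back to [11].

Section 2 treats the two methods considered in [1]. Section 3 gives the algorithm, Section 4 gives the lower bounds, and Section 5 concludes. Background and all proofs are in the appendices.

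## 2 Greedy Minimization Can Fail, but the Lovász Relaxation Has a Guarantee

Greedy minimization can do nearly as badly as the trivial bound allows, and restarting it does not help.

**Proposition 1 (Greedy Minimization Can Fail).** *For every integer $r\ge2$ and every $k\ge e^5$, there is a one-class instance with $\mathrm{OPT}=O(\ln^5k)$ on which greedy minimization of the log Vendi score returns a set with $\mathrm{VS}\ge k/e^2$, whichever sample it picks first.* (Proof in Appendix B.)

**Proposition 2 (The Lovász Relaxation Loses at Most $r$).** *For arbitrary quotas and every fixed $\epsilon>0$, rounding the Lovász relaxation gives, in polynomial time, a feasible $X$ with $\mathrm{VS}(X)\le(1+\epsilon)\,r\cdot\mathrm{OPT}$.* (Proof in Appendix B.)

With one class, this relaxation is solved by a mixture of two consecutive level sets of the minimum-norm point [4]. The two methods therefore have very different worst cases.

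## 3 Gaussian Rounding Saves a Factor $e\ln r$

**Theorem 3 (Approximating the Least Vendi Score).** *For arbitrary quotas, a randomized polynomial-time algorithm returns a feasible $X$ such that, with probability at least $1-e^{-n}$,*
$$\mathrm{VS}(X)\le(1+o(1))\,\frac{r}{e\ln r}\cdot\mathrm{OPT}.$$
*The $o(1)$ depends only on $r$ and tends to zero as $r\to\infty$. The exponent of the running time does not depend on $r$.* (Proof in Appendix C.)

By (1), we want to maximize the convex function $c$. Its Hessian at $A\succ0$ is the inner product
$$\langle B,B'\rangle_A=\int_0^\infty\operatorname{tr}\big[B(A+tI)^{-1}B'(A+tI)^{-1}\big]\,dt$$
on symmetric matrices. The next two lemmas use it in opposite directions.

**Lemma 4 (A Quadratic Upper Bound).** *For every $A\succ0$, all weights $\theta_i>0$, and every nonempty $X$,*
$$c(S_X)\le\sum_{i\in X}\Big(\operatorname{tr}[P_i\ln A]+\ln\frac1{e\theta_i^2}\Big)+\Big\|\sum_{i\in X}\theta_iP_i\Big\|_A^2 .$$

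**Lemma 5 (A Matrix Level-One Inequality).** *Let $g$ be a standard Gaussian vector, and let $R(g)$ be a bounded measurable PSD matrix function with $A=\mathbb E R\succ0$. Then*
$$\mathbb E\,c(R)\ge c(A)+\frac12\sum_a\big\|\mathbb E[g_aR]\big\|_A^2 .$$

Both lemmas are proved in Appendix C. The bound in Lemma 4 is linear in $1_X1_X^\top$, so it extends to a semidefinite relaxation, whose marginals we call $x_i$. We round by Gaussian thresholds, and choose $\theta$ so that the gain supplied by Lemma 5 cancels the quadratic term of Lemma 4. This gives $\theta_i^2\approx x_i\ln r$. What remains is $\sum_i x_i\ln(1/(e\theta_i^2))$, which is at most about $k\ln(r/(e\ln r))$.

## 4 The Saving Is Asymptotically Optimal

We use two complexity assumptions.

**Unique Games Conjecture (UGC) [12].** A unique game is a biregular bipartite graph $(U,U',E)$ with a permutation $\pi_e$ of $[N]$ on each edge. A labeling $\Lambda$ satisfies $e=(u,w)$ if $\Lambda(u)=\pi_e(\Lambda(w))$. The conjecture says that for every $\eta>0$ there is an $N$ for which it is NP-hard to distinguish games where a $1-\eta$ fraction of the edges can be satisfied from games where at most an $\eta$ fraction can.

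**Small-Set Expansion Hypothesis (SSEH) [9, 10].** Let $G$ be the random-walk matrix of a regular graph, with the uniform probability measure on its vertices. The hypothesis says that for every $\eta>0$ there is a $\delta\in(0,\eta]$ for which it is NP-hard to distinguish these cases:

- Some set $S$ of measure $\delta$ has $\langle1_S,G1_S\rangle\ge(1-\eta)\delta$.
- Every set $S$ of measure $\delta$ has $\langle1_S,G1_S\rangle\le\eta\delta$.

Requiring $\delta\le\eta$ loses nothing, since otherwise a random set rules out the second case on all large graphs.

**Theorem 6 (Hardness of the Least Vendi Score).** *Fix integers $r,\ell\ge2$, and let*
$$\Gamma(r,\ell)=\frac{r^{-1/\ell}}{1-(1-1/r)^\ell}.$$
*Consider instances with classes of equal size and each quota equal to $1/r$ of its class. Approximating $\mathrm{OPT}$ within any constant factor in $[1,\Gamma(r,\ell))$ is NP-hard*

*(a) under UGC, when the number of classes is part of the input;*

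*(b) under SSEH, for every fixed number of classes, including one.*

(Proof in Appendix D.)

For $r\ge3$, the choice $\ell=\lceil\ln r\rceil$ gives
$$\Gamma(r,\ell)\ge \frac{r}{e\lceil\ln r\rceil},$$
which matches Theorem 3. The numerical entries of Table 1 are $\Gamma(5,2)$, $\Gamma(10,3)$ and $\Gamma(20,3)$, rounded down. A proof of UGC has been announced [13]. Granting that proof, part (a) is unconditional.

Both reductions hide each input symbol among $\ell-1$ random symbols. A planted subset still lowers the output entropy by about $\ln(r/\ell)$. Without planted structure, a subset can lower it by only about $(\ln r)/\ell$. The difference is largest near $\ell=\ln r$.

## 5 Conclusions and Future Work

The bottom of the Vendi range can be approximated within a factor depending only on the fraction of data kept, and we have identified that factor asymptotically under UGC or SSEH. The exact threshold at a fixed fraction such as 10% remains open, as do the thresholds for other Rényi orders. Appendix E lists further limitations.

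## Appendix A: Background on Trace Inequalities

Let $D(S\|B)=\operatorname{tr}[S(\ln S-\ln B)]$. We use five standard facts.

- **(A1) Klein's inequality.** For $S\succ0$ and symmetric $H$, we have $\operatorname{tr}[S(\ln S-H)]\ge\operatorname{tr}S-\operatorname{tr}e^H$.
- **(A2) Subadditivity [14].** For PSD matrices, $D(\sum_iS_i\|\sum_iB_i)\le\sum_iD(S_i\|B_i)$.
- **(A3) A case of Lieb's three-matrix inequality [15].** For $A,B\succ0$, we have $\operatorname{tr}\exp(2\ln B-\ln A)\le\|B\|_A^2$.
- **(A4) Joint convexity [15].** The map $(A,B)\mapsto\|B\|_A^2$ is jointly convex for $A\succ0$ and symmetric $B$.
- **(A5) Fannes' inequality [16].** If two $m\times m$ density matrices differ by $\xi\le1/e$ in trace norm, their entropies differ by at most $\xi\ln(m/\xi)$.

Let $x$ have positive entries, and put $A=A_x$ and $J_{ij}=\langle P_i,P_j\rangle_A$. The matrix $J$ is PSD, and
$$J_{ij}=\int_0^\infty\big(v_i^\top(A+tI)^{-1}v_j\big)^2dt\ge0,\qquad \sum_jJ_{ij}x_j=\langle P_i,A\rangle_A=1.$$
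In particular, $J_{ij}\le1/\sqrt{x_ix_j}$. For a family $z=(z_i)$ of Euclidean vectors, define a seminorm by $\|z\|_J^2=\sum_{i,j}J_{ij}\langle z_i,z_j\rangle$. Since $2\langle z_i,z_j\rangle\le\frac{x_j}{x_i}|z_i|^2+\frac{x_i}{x_j}|z_j|^2$,
$$\|z\|_J^2\le\sum_i|z_i|^2/x_i. \tag{2}$$

Let $\mathcal Q$ be the set of $y\in[0,1]^n$ whose class sums equal the quotas. Each $y\in\mathcal Q$ can be written in polynomial time as a convex combination of indicators of feasible sets. By convexity of $c$, the best of these sets satisfies
$$c(S_X)\ge c(A_y). \tag{3}$$

As usual for semidefinite rounding, we describe the algorithms in exact arithmetic. Convex optimization, eigendecomposition and Gaussian sampling count as polynomial-time steps.

## Appendix B: Proofs for Greedy Minimization and the Lovász Relaxation

**Proof of Proposition 1.** Let $\beta=1/\ln k\le1/5$. By Hoeffding's inequality for random sign vectors, there are unit vectors $u_1,\dots,u_k$ in dimension $O(\ln^5k)$ with pairwise inner products at most $\beta^2$ in absolute value. Take orthonormal vectors $e_0,e_1,\dots$ orthogonal to all of them. The instance consists of

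- $k$ *planted* samples $\sqrt\beta\,e_0+\sqrt{1-\beta}\,u_i$, and
- $(r-1)k$ *decoys* $\sqrt{2\beta}\,e_0+\sqrt{1-2\beta}\,e_j$, with $j\ge1$.

The Vendi score is at most the rank, so the planted samples show that $\mathrm{OPT}=O(\ln^5k)$.

Let $K_X$ be the Gram matrix of $X$. Its diagonal entries are one, so
$$c(S_X)=-\int_0^\infty\ln\det\frac{K_X+tI}{1+t}\,dt.$$
Suppose a new sample has the vector $a$ of inner products with $X$. By the Schur complement formula, adding it increases $c$ by
$$-\int_0^\infty\ln\Big(1-\frac{|a|_t^2}{1+t}\Big)dt,\qquad |a|_t^2=a^\top(K_X+tI)^{-1}a.$$
Greedy minimization chooses the sample with the largest increase.

Suppose $X$ is nonempty and all its members, except possibly the first, are decoys. Let $s$ list their $e_0$-coordinates, and let $d$ be the indicator vector of the first member. Then $(1-2\beta)I\preceq K_X\preceq I+ss^\top$ and $|s|^2\ge\beta$. Hence
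$$|s|_t^2\ge\frac{\beta}{2(1+t)},\qquad |d|_t^2\le\frac2{1+t}.$$
A new decoy has $a=\sqrt{2\beta}\,s$. A new planted sample has $a=\sqrt\beta\,s+\zeta d$ with $|\zeta|\le\beta^2$, and so
$$|a|_t\le\sqrt\beta(1+2\beta)|s|_t<\sqrt{2\beta}\,|s|_t\quad\text{for every }t.$$
Thus every pick after the first is a decoy. The final set has $K_X/k\succeq(1-2\beta)I/k$. Concavity of entropy gives $\ln\mathrm{VS}(X)\ge(1-2\beta)\ln k=\ln k-2$. ∎

**Proof of Proposition 2.** The function $X\mapsto c(S_X)$ is supermodular [1]. Its Lovász extension
$$\hat c(x)=\int_0^1c(S_{\{i:\,x_i\ge t\}})\,dt$$
is therefore concave, and can be maximized over $\mathcal Q$ to any fixed accuracy in polynomial time [17]. A maximizer $x$ has $\hat c(x)\ge c(S_O)$.

For $X$ inside the support of $x$, (A2) gives $D(S_X\|A_x)\le\sum_{i\in X}\ln(1/x_i)$. Averaging over the level sets of $x$, and then applying Jensen's inequality, gives
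$$\hat c(x)\le c(A_x)+\sum_ix_i\ln(1/x_i)\le c(A_x)+k\ln r.$$
Now apply (3) and (1). ∎

## Appendix C: Proofs for Gaussian Rounding

### C.1 The two trace inequalities

**Proof of Lemma 4.** We combine (A1) with (A3), as in the proof of strong subadditivity [18]. Replace each $P_i$ by $(1-t)P_i+tI/m$, keeping $A$ fixed, and let $t\downarrow0$ at the end. We may thus assume that each $P_i$ is positive definite with trace one.

Put $S=S_X$, $B=\sum_{i\in X}\theta_iP_i$ and $H=2\ln B-\ln A$. Then
$$c(S)-\operatorname{tr}[S\ln A]=2D(S\|B)-\operatorname{tr}[S(\ln S-H)].$$
By (A2), $D(S\|B)\le-\sum_{i\in X}\ln\theta_i$. By (A1) and (A3),
$$-\operatorname{tr}[S(\ln S-H)]\le\operatorname{tr}e^H-|X|\le\|B\|_A^2-|X|.$$
Substituting these two bounds proves the lemma. ∎

**Proof of Lemma 5.** We use a matrix form of the Brownian approach to entropy inequalities; see [19] for the scalar setting. By adding a small multiple of $I$ and taking a limit, we may assume that $R$ takes values in a compact convex set of positive definite matrices.

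Realize $g$ as the time-one value of a Brownian motion $(b_t)$, and let $R_t$ be the conditional expectation of $R(g)$ at time $t$. Martingale representation gives
$$R_t=A+\sum_a\int_0^tB_{a,s}\,db_{a,s}$$
with square-integrable symmetric $B_{a,s}$. By Itô's formula,
$$\mathbb E\,c(R)-c(A)=\frac12\sum_a\int_0^1\mathbb E\|B_{a,t}\|_{R_t}^2\,dt.$$
We have $\int_0^1\mathbb ER_t\,dt=A$, and Itô's isometry gives $\int_0^1\mathbb EB_{a,t}\,dt=\mathbb E[g_aR]$. Jensen's inequality and (A4) finish the proof. ∎

### C.2 The relaxation

We assume that $r$ exceeds a sufficiently large absolute constant, and use Proposition 2 otherwise. Put
$$\lambda=\ln r,\qquad\varepsilon=\lambda^{-2},\qquad M=\varepsilon^{-6}.$$
Let $\mathcal K$ consist of the PSD matrices $Y$ with nonnegative entries such that $x=\operatorname{diag}Y$ lies in $\mathcal Q$ and
$$\sum_{j\in V_u}Y_{ij}=k_ux_i\quad\text{for all }u\text{ and all }i\in V_u.$$
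It contains $1_X1_X^\top$ for every feasible $X$.

Fix $x\in\mathcal Q$ with positive entries. Define
$$W_u=\{i\in V_u:\ r^{-2}\le x_i\le\lambda^4/r\},\qquad \kappa_u=\sum_{i\in W_u}x_i.$$
If $\kappa_u\ge\varepsilon k_u$, call the class $u$ and the samples in $W_u$ *active*. All other samples are *passive*.

For active $i$, let $p_i=Mx_i$, and choose $\tau_i$ so that a standard normal exceeds it with probability $p_i$. With $\varphi$ the standard normal density, set
$$\theta_i=\frac{(1-\varepsilon)\varphi(\tau_i)}{M\sqrt{2x_i}}\quad(i\text{ active}),\qquad \theta_i=\sqrt{\varepsilon x_i}\quad(i\text{ passive}).$$
For active $i$ we have $r^{-2}\le p_i\le\lambda^{16}/r$. The Gaussian tail estimate $\varphi(\tau_i)^2=(2+o(1))\,p_i^2\ln(1/p_i)$ then gives, uniformly,
$$(1-o(1))\lambda x_i\le\theta_i^2\le3\lambda x_i. \tag{4}$$

Using $A=A_x$ and its matrix $J$, define the linear functional
$$\mathcal L_x(Y')=\sum_iY'_{ii}\Big(v_i^\top(\ln A)v_i+\ln\frac1{e\theta_i^2}\Big)+\sum_{i,j}Y'_{ij}\theta_i\theta_jJ_{ij}.$$
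Lemma 4 says that $\mathcal L_x(1_O1_O^\top)\ge c(S_O)$ for every such $x$.

**Lemma 7 (Solving the Relaxation).** *In polynomial time one can find $Y\in\mathcal K$, with positive diagonal $x$, such that $\mathcal L_x(Y)\ge c(S_O)-o(1)$.*

*Proof.* Let $\bar Y=\mathbb E[1_X1_X^\top]$ for a uniformly random feasible $X$, and let
$$\mathcal K'=(1-n^{-3})\mathcal K+n^{-3}\bar Y\subseteq\mathcal K.$$
This convex set has Frobenius diameter at most $n$, and its diagonal entries are at least $n^{-4}$.

For these diagonals, every coefficient of $\mathcal L_x$ is $O(\ln n)$ in absolute value. Indeed, $x_iP_i\preceq A\preceq kI$ gives
$$\ln x_i\le-\ln(v_i^\top A^{-1}v_i)\le v_i^\top(\ln A)v_i\le\ln k.$$
The other coefficients are bounded using $\varepsilon x_i\le\theta_i^2\le3\lambda x_i$ and $J_{ij}\le1/\sqrt{x_ix_j}$. Consequently the fixed point $Y^*=(1-n^{-3})1_O1_O^\top+n^{-3}\bar Y$ of $\mathcal K'$ satisfies $\mathcal L_x(Y^*)\ge c(S_O)-O(n^{-1}\ln n)$ for all these $x$.

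Online projected gradient ascent [20], run for $n'$ rounds on a convex set of diameter $d$ against arbitrary linear payoffs of gradient norm at most $\gamma$, has average regret $O(d\gamma/\sqrt{n'})$. Run it on $\mathcal K'$ for $n^6$ rounds. At the iterate $Y_t$, use the payoff $\mathcal L_{x_t}$ with $x_t=\operatorname{diag}Y_t$. Since $\gamma=O(n\ln n)$, the average of $\mathcal L_{x_t}(Y_t)$ is at least the average of $\mathcal L_{x_t}(Y^*)$ minus $O(n^{-1}\ln n)$. Return the iterate with the largest $\mathcal L_{x_t}(Y_t)$. The error is $o(1)$ because $n\ge r$. ∎

### C.3 Rounding with exact quotas

**Lemma 8 (Rounding).** *Given $Y\in\mathcal K$ with positive diagonal $x$, one can sample $y\in\mathcal Q$ in polynomial time with*
$$\mathbb E\,c(A_y)\ge\mathcal L_x(Y)-\sum_ix_i\ln\frac1{e\theta_i^2}-O(k/\sqrt\lambda).$$

*Proof.* Write $Y_{ij}=\langle w_i,w_j\rangle$ and draw a standard Gaussian vector $g$. For passive $i$, put $y_i=x_i$.

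*Thresholding.* In an active class $u$, put
$$b_i=\mathbf 1\big[\langle g,w_i\rangle\ge\tau_i\sqrt{x_i}\big]\quad(i\in W_u),\qquad Z=\frac1{M\kappa_u}\sum_{i\in W_u}b_i.$$
Then $\mathbb EZ=1$. The Gaussians defining $b_i$ and $b_j$ have correlation $\rho=Y_{ij}/\sqrt{x_ix_j}\in[0,1]$. Expanding in Hermite polynomials and applying Cauchy–Schwarz gives
$$\operatorname{Cov}(b_i,b_j)\le\rho\sqrt{p_ip_j}=MY_{ij}.$$
Since $\sum_{i,j\in W_u}Y_{ij}\le k_u\kappa_u$, we get $\operatorname{Var}Z\le k_u/(M\kappa_u)\le\varepsilon^5$.

Let $\mathcal E$ be the event $Z\le1+\varepsilon$. Outside it, $1\le (Z-1)^2/\varepsilon^2$ and $Z\le2(Z-1)^2/\varepsilon^2$. Hence
$$\Pr(\mathcal E^c)\le\varepsilon^3,\qquad\mathbb E[Z1_{\mathcal E^c}]\le2\varepsilon^3. \tag{5}$$

*Restoring the quota.* For $i\in W_u$, define
$$t_i=\frac{1-\varepsilon}{M}b_i1_{\mathcal E},\qquad d_i=x_i-\mathbb Et_i,\qquad \xi=\frac{\kappa_u-\sum_{j\in W_u}t_j}{\sum_{j\in W_u}d_j},\qquad y_i=t_i+d_i\xi.$$
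We have $\varepsilon x_i\le d_i\le x_i$ and $\sum_jt_j=(1-\varepsilon)\kappa_uZ1_{\mathcal E}\le\kappa_u$. Thus $0\le\xi\le1/\varepsilon$ and $\mathbb E\xi=1$. It follows that
$$\sum_{i\in W_u}y_i=\kappa_u,\qquad \mathbb Ey_i=x_i,\qquad 0\le y_i\le\frac1M+\frac{\lambda^6}{r}\le1.$$
So $y\in\mathcal Q$ always, and $\mathbb EA_y=A_x$. We also record that
$$\operatorname{Var}\xi\le\varepsilon^{-2}\,\mathbb E(Z1_{\mathcal E}-1)^2\le\varepsilon^{-2}(\varepsilon^5+\varepsilon^3)\le2\varepsilon. \tag{6}$$

*First Gaussian moments.* Put $z_i=\mathbb E[y_ig]$ and $\zeta_i=z_i-\sqrt2\,\theta_iw_i$. We claim that
$$\sum_i|\zeta_i|^2/x_i=O(\varepsilon k). \tag{7}$$
For passive $i$, we have $z_i=0$, so $|\zeta_i|^2/x_i=2\varepsilon x_i$. For active $i$, we have $\mathbb E[b_ig]=\varphi(\tau_i)w_i/\sqrt{x_i}$, so
$$\zeta_i=d_i\,\mathbb E[\xi g]-\frac{1-\varepsilon}{M}\,\mathbb E[b_i1_{\mathcal E^c}\,g].$$

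Bessel's inequality and (6) give $|\mathbb E[\xi g]|^2\le2\varepsilon$. The first term therefore contributes $O(\varepsilon\kappa_u)$ to (7) in class $u$.

For the second term, let $a$ be any unit vector. An event of probability $p\le1/2$ carries $O(p\ln(1/p))$ of the second moment of a standard normal. By Cauchy–Schwarz,
$$\big(\mathbb E[b_i1_{\mathcal E^c}\langle a,g\rangle]\big)^2\le\mathbb E[b_i1_{\mathcal E^c}]\;\mathbb E[b_i\langle a,g\rangle^2]\le O(\lambda Mx_i)\,\mathbb E[b_i1_{\mathcal E^c}].$$
Its contribution in class $u$ is thus $O(\lambda\kappa_u)\,\mathbb E[Z1_{\mathcal E^c}]$, which is $O(\lambda\varepsilon^3\kappa_u)$ by (5). This proves (7).

*Cancellation.* Write $\theta w$ for the family $(\theta_iw_i)$. By (2), (4) and (7),
$$\|\theta w\|_J^2\le3\lambda k,\qquad\|\zeta\|_J^2=O(\varepsilon k).$$
Lemma 5, applied to $R=A_y$, gives
$$\mathbb E\,c(A_y)-c(A_x)\ge\tfrac12\|z\|_J^2\ge\|\theta w\|_J^2-\sqrt2\,\|\theta w\|_J\|\zeta\|_J\ge\|\theta w\|_J^2-O(k/\sqrt\lambda).$$
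The lemma follows because $\mathcal L_x(Y)=c(A_x)+\sum_ix_i\ln\frac1{e\theta_i^2}+\|\theta w\|_J^2$. ∎

### C.4 Proof of Theorem 3

It remains to bound the sum in Lemma 8. Call $i$ *heavy* if $x_i>\lambda^4/r$. There are at most $n/\lambda^4$ heavy samples. Let $Q$ be the set of passive samples that are not heavy. Its total $x$-mass is at most $k/r+\varepsilon k\le2\varepsilon k$.

Put $a_i=1/\lambda$ for $i\in Q$, and $a_i=x_i/\theta_i^2$ otherwise. Heavy samples have $a_i=\lambda^2$, and active samples have $a_i\le(1+o(1))/\lambda$ by (4). Hence $\sum_ia_i\le(1+o(1))\,n/\lambda$. On $Q$ we have $\theta_i^{-2}=\lambda^3a_i/x_i$. Jensen's inequality now gives
$$\frac1k\sum_ix_i\ln\frac1{\theta_i^2}\le\sum_i\frac{x_i}k\ln\frac{a_i}{x_i}+6\varepsilon\ln\lambda\le\ln\frac{\sum_ia_i}{k}+o(1)\le\ln\frac r\lambda+o(1).$$

Apply Lemma 7, Lemma 8 and (3). By (1), the resulting feasible set satisfies
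$$\mathbb E\ln\frac{\mathrm{VS}(X)}{\mathrm{OPT}}\le\ln\frac r{e\lambda}+o(1).$$
The random variable on the left is nonnegative. By Markov's inequality, with probability $\Omega(\lambda^{-2})$ it exceeds this bound by at most $1/\lambda$. Repeat the rounding $O(n\lambda^2)$ times and keep the best set. ∎

## Appendix D: Proofs of the Lower Bounds

Finite sets carry the uniform probability measure. A *density* is a nonnegative function $f$ of mean one, and $\operatorname{Ent}f=\mathbb E[f\ln f]$.

All channels below send a uniform input $a$ to a uniform output $b$. Such a channel $W$ acts on functions by $(Wf)(b)=\mathbb E[f(a)\mid b]$, which takes an input density to the resulting output density.

Suppose an event has measure at most $\nu$, and has probability $p$ under the density $f$. Data processing then gives
$$\operatorname{Ent}f\ge p\ln(1/\nu)+p\ln p+(1-p)\ln(1-p). \tag{8}$$

### D.1 Channels can be represented by unit vectors

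Let $W$ be a channel from $\mathcal A$ to $\mathcal B$, with $\mathcal A$ partitioned into equal blocks. Call $f:\mathcal A\to[0,r]$ *admissible* if it has mean one on each block. Let $\operatorname{val}(W)$ be the maximum of $\operatorname{Ent}(Wf)$ over admissible $f$.

**Lemma 9 (Embedding).** *Fix an integer $r\ge2$ and $\epsilon>0$. From $W$ one can construct in polynomial time an instance with rational unit vectors, one class per block, equal class sizes and quota fractions $1/r$, together with an integer $m$, such that*
$$\big|\ln\mathrm{OPT}-(\ln m-\operatorname{val}(W))\big|\le\epsilon.$$

*Proof.* Split every output into $s=s_0|\mathcal B|^2$ equally likely copies, where $s_0$ is a large constant. There are now $m=s|\mathcal B|$ outputs, and input $a$ produces a distribution $p_a$ on them with $p_a\le1/s$.

Take a polynomial-size list $\Sigma$ of vectors in $\{\pm1\}^m$ whose coordinates are uniform and four-wise independent [21]. Repeat the list $r$ times. For $a\in\mathcal A$ and $\sigma\in\Sigma$, create the sample
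$$v_{a,\sigma}=\big(\sigma_j\sqrt{p_a(j)}\big)_{j\le m}$$
in the class of $a$'s block.

For feasible $X$, let $\chi_a(\sigma)=r\,\mathbf 1[(a,\sigma)\in X]$. Then $f(a)=\mathbb E_\sigma\chi_a$ is admissible, and
$$S_X/k=\mathbb E_{a,\sigma}\big[\chi_a(\sigma)\,v_{a,\sigma}v_{a,\sigma}^\top\big].$$
The diagonal of this matrix has entropy $\ln m-\operatorname{Ent}(Wf)$.

The functions $\sigma_j\sigma_{j'}$, for $j<j'$, are orthonormal. By Bessel's inequality for each $a$, followed by the triangle inequality, the off-diagonal part has Frobenius norm at most $\sqrt2\,r/s$. Its trace norm is therefore at most $\sqrt{2m}\,r/s\le2rm^{-1/6}$. Replacing each vector by a rational unit vector within distance $1/m$ adds at most $2/m$ to this error. For large $s_0$, (A5) gives
$$\big|\ln\mathrm{VS}(X)-\ln m+\operatorname{Ent}(Wf)\big|\le\epsilon.$$

Conversely, by convexity $\operatorname{val}(W)$ is attained at a vertex of the admissible polytope. A vertex is integer-valued, because all but at most one of its values in each block lie in $\{0,r\}$. Since $r$ divides $|\Sigma|$, some feasible $X$ realizes that vertex. ∎

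### D.2 Hiding a symbol contracts entropy

Let $T$ be the channel that places its input from a finite set $\Omega$ at a random position of an $\ell$-tuple, and fills the other positions independently and uniformly. Then
$$(Th)(b)=\frac1\ell\sum_{j=1}^\ell h(b_j),\qquad\|Th\|_2^2=(\mathbb Eh)^2+\frac{\operatorname{Var}h}{\ell}. \tag{9}$$
Let $G$ be a symmetric stochastic matrix on $\Omega$, and put $C=TG$. Subscripts on an operator indicate the coordinates on which it acts. For a density $f$ on $\Omega^N$, define
$$F_i=\mathbb E[f\mid x_1,\dots,x_i],\qquad\Delta_i=C_{<i}(F_i-F_{i-1}).$$
Thus $\Delta_i$ is a function of the first $i-1$ outputs and the $i$th input.

**Lemma 10 (Contraction up to Large Increments).** *For every $r\ge2$ and $\epsilon>0$ there is an $\alpha\in(0,1/4]$, depending on nothing else, such that every density $f\le r$ satisfies*
$$\operatorname{Ent}(C^{\otimes N}f)\le\frac{\ln r}{\ell}+\epsilon+\frac{3r}{\alpha^3}\sum_{i=1}^N\|G_i\Delta_i^*\|_2^2,\qquad\text{where }\Delta_i^*=|\Delta_i|\,\mathbf 1\big[|\Delta_i|>\alpha^2\big].$$

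*Proof.* Let $\Psi(u)=(1+u)\ln(1+u)-u$. We have $0\le\Psi(u)\le u^2$ for $u\ge-1$, and $\Psi''(u)=1/(1+u)$.

*One coordinate.* Let $h\ge-1$ have mean zero. Put $h'=h\,\mathbf 1[|h|>\alpha]$, $u_1=C(h-h')$ and $u_2=Ch'$, so that $|u_1|\le\alpha$. Pointwise,
$$\Psi(u_1+u_2)\le\frac{1+\alpha}{2(1-2\alpha)}\,u_1^2+\frac2\alpha\,u_2^2.$$
If $|u_2|\le\alpha$, this follows from Taylor's theorem and $(u_1+u_2)^2\le(1+\alpha)u_1^2+(1+1/\alpha)u_2^2$. Otherwise it follows from $\Psi(u_1+u_2)\le4u_2^2$.

By (9) and $\mathbb E(h-h')=-\mathbb E\,Gh'$,
$$\mathbb Eu_2^2\le\|Gh'\|_2^2,\qquad\mathbb Eu_1^2\le\|h-h'\|_2^2/\ell+\|Gh'\|_2^2.$$
Taylor's theorem also gives $\|h-h'\|_2^2\le2(1+\alpha)\,\mathbb E\Psi(h)$. Together these yield
$$\mathbb E\Psi(Ch)\le\frac{(1+\alpha)^2}{(1-2\alpha)\ell}\,\mathbb E\Psi(h)+\frac3\alpha\|Gh'\|_2^2. \tag{10}$$

*Many coordinates.* First suppose $f\ge\alpha$. Let $\tilde F_i=C_{<i}F_{i-1}$, which lies in $[\alpha,r]$, and let $h_i=\Delta_i/\tilde F_i$. The entropy chain rule gives
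$$\operatorname{Ent}(C^{\otimes N}f)=\sum_i\mathbb E\big[\tilde F_i\,\Psi(C_ih_i)\big].$$
The function $(s,t)\mapsto s\Psi(t/s)$ is convex, so the chain rule for $f$ gives
$$\sum_i\mathbb E\big[\tilde F_i\Psi(h_i)\big]\le\sum_i\mathbb E\Big[F_{i-1}\Psi\Big(\frac{F_i-F_{i-1}}{F_{i-1}}\Big)\Big]=\operatorname{Ent}f\le\ln r.$$
Apply (10) to $h_i$ with the first $i-1$ outputs fixed. Since $|h_i'|\le\Delta_i^*/\alpha$, we obtain
$$\operatorname{Ent}(C^{\otimes N}f)\le\frac{(1+\alpha)^2}{1-2\alpha}\cdot\frac{\ln r}\ell+\frac{3r}{\alpha^3}\sum_i\|G_i\Delta_i^*\|_2^2.$$

For general $f$, apply this to $(1-\alpha)f+\alpha$. The replacement can only decrease each $\Delta_i^*$, and it changes the output density by at most $\alpha r$ pointwise. Since $t\ln t$ is uniformly continuous on $[0,r]$, a sufficiently small $\alpha$ proves the lemma. ∎

Fix $r,\ell\ge2$ and put $\nu=1-(1-1/r)^\ell$. We will show that it is hard to distinguish channels with value at least $\ln(1/\nu)-\epsilon'$ from channels with value at most $(\ln r)/\ell+\epsilon'$, for every $\epsilon'>0$. Since $\ln\Gamma(r,\ell)=\ln(1/\nu)-(\ln r)/\ell$, Lemma 9 then gives Theorem 6. In both reductions we first choose a small $\epsilon$, then take $\alpha$ from Lemma 10, and choose $\eta$ last.

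### D.3 Proof of Theorem 6(a)

Take $\Omega=[r]$ and $G=I$. Write $f=\sum_{S\subseteq[N]}f^{S}$ for the orthogonal decomposition in which $f^S$ depends only on the coordinates in $S$ and has mean zero in each of them. Define the influences
$$I_i(f)=\sum_{S\ni i}\ell^{1-|S|}\|f^S\|_2^2.$$
Each $I_i$ is convex. For a density $f\le r$, we have $\sum_iI_i(f)\le\|f\|_2^2\le r$, because $s\ell^{1-s}\le1$ for positive integers $s$. By (9), $\|\Delta_i\|_2^2\le I_i(f)$.

*Small influences imply contraction.* There is a $p=p(r,\ell)>2$ such that $\|Th\|_p\le\|h\|_2$ for all $h$ (compare [11]). To check this near the constants, take $u$ of mean zero. Uniformly for $p\in[2,5/2]$,
$$\|T(1+u)\|_p^2=1+\frac{p-1}{\ell}\|u\|_2^2+O(\|u\|_2^3),$$
and $(p-1)/\ell\le3/4$. On the compact remainder of the unit sphere, the inequality is strict at $p=2$ by (9), and so it persists for $p$ near $2$.

By Minkowski's inequality, the same bound holds for tensor powers of $T$. Applying it with $x_i$ fixed gives $\|\Delta_i\|_p^2\le r\|F_i-F_{i-1}\|_2^2$. If all influences are at most $\tau$, Hölder's and Chebyshev's inequalities give
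$$\sum_i\|\Delta_i^*\|_2^2\le\sum_i\|\Delta_i\|_p^2\,\Pr\big(|\Delta_i|>\alpha^2\big)^{1-2/p}\le r^2(\tau/\alpha^4)^{1-2/p}.$$
By Lemma 10, there is therefore a $\tau>0$, independent of $N$, such that for all densities $f\le r$,
$$\max_iI_i(f)\le\tau\quad\Longrightarrow\quad\operatorname{Ent}(T^{\otimes N}f)\le\frac{\ln r}\ell+2\epsilon. \tag{11}$$

*The channel.* Given a unique game, let $\mathcal A=U\times[r]^N$, with one block for each $u\in U$. On input $(u,x)$, choose a random edge $e=(u,w)$. Output $w$ and the result of sending $(x_{\pi_e(i)})_{i\le N}$ through $T^{\otimes N}$. Biregularity ensures that a uniform input gives a uniform output.

*Completeness.* Suppose $\Lambda$ satisfies a $1-\eta$ fraction of the edges. Take $f(u,x)=r\,\mathbf 1[x_{\Lambda(u)}=1]$. Consider the event that the output tuple in coordinate $\Lambda(w)$ contains the symbol $1$. It has measure $\nu$, and probability at least $1-\eta$ under $Wf$. By (8), $\operatorname{val}(W)\ge\ln(1/\nu)-\epsilon$ for small $\eta$.

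*Soundness.* Let $f$ be admissible, and write $f_u=f(u,\cdot)$. Let $g_w$ be the average, over the edges $e=(u,w)$, of the density of $(x_{\pi_e(i)})_i$ when $x$ has density $f_u$. Each $g_w$ is a density bounded by $r$, and
$$\operatorname{Ent}(Wf)=\mathbb E_w\operatorname{Ent}(T^{\otimes N}g_w).$$

Suppose this exceeds $(\ln r)/\ell+3\epsilon$. Each term is at most $\ln r$. By (11), at least an $\epsilon/\ln r$ fraction of the vertices $w$ have a label $i$ with $I_i(g_w)>\tau$. Give each such $w$ that label.

By convexity, the average of $I_{\pi_e(i)}(f_u)$ over the edges at such a $w$ exceeds $\tau$. Influences are at most $r$, so at least a $\tau/(2r)$ fraction of these edges have $I_{\pi_e(i)}(f_u)\ge\tau/2$. Each $u$ has at most $2r/\tau$ labels of influence at least $\tau/2$. Give it a random one of them, and label all remaining vertices arbitrarily.

The expected fraction of satisfied edges is at least $(\epsilon/\ln r)(\tau/2r)^2$. If $\eta$ is smaller than this, every game of value at most $\eta$ has $\operatorname{val}(W)\le(\ln r)/\ell+3\epsilon$. ∎

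### D.4 Proof of Theorem 6(b)

Let $G$ be a small-set expansion instance on the vertex set $\Omega$. We may assume $\delta|\Omega|\ge2$. Let $N'$ be the least integer with $(1-\delta)^{N'}\le1-1/r$, and put $N=\lfloor(1-\epsilon)N'\rfloor$. Then $1/r\le\delta N'\le2$ and $N<N'$.

*The channel.* For $L$ classes, take $\mathcal A=[L]\times\Omega^{N'}$, with blocks given by the first coordinate. The channel discards that coordinate, permutes the $N'$ vertices at random, keeps the first $N$, and applies $(TG)^{\otimes N}$. Its size is polynomial because $N'$ is constant.

*Completeness.* Let $S$ be the non-expanding set. The tuples meeting $S$ have measure at least $1/r$, so their normalized indicator, used in every block, is admissible.

Under this density, the first entry lying in $S$ is uniform on $S$. It is kept with probability $N/N'\ge1-\epsilon-r\eta$, and then stays in $S$ with probability at least $1-\eta$. So the output contains a vertex of $S$ with probability at least $(1-\epsilon-r\eta)(1-\eta)$. The same event has measure
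$$1-(1-\delta)^{\ell N}\le\nu,$$
by the minimality of $N'$. By (8), $\operatorname{val}(W)$ is at least $\ln(1/\nu)$ minus an error that tends to zero with $\epsilon$ and $\eta$.

*A consequence of expansion.* Now suppose that every set of measure $\delta$ expands. Let $S$ have measure at most $B\delta$, where $B\ge1$. Split it into at most $4B$ pieces of measure at most $\delta/2$. Any two pieces lie in a common set of measure $\delta$, so
$$\langle1_S,G1_S\rangle\le16B^2\eta\delta.$$
Put $\gamma=\eta^{1/3}$ and $S'=\{G1_S>\gamma\}$. By Markov's inequality, $S\cup S'$ has measure at most $2B\delta/\gamma$. Applying the preceding bound to this union gives
$$\|G1_S\|_2^2\le\gamma B\delta+\langle1_{S'},G1_S\rangle\le65B^2\eta^{1/3}\delta. \tag{12}$$

*Soundness.* Averaging an admissible density over blocks and permutations gives a symmetric density $\bar f\le r$ on $\Omega^{N'}$. The output density is $C^{\otimes N}f$, where $f$ is the marginal of $\bar f$ on the first $N$ coordinates.

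Fix $i\le N$ and $x_1,\dots,x_{i-1}$. The function $\bar f$ is symmetric in its remaining variables, of which there are at least $\epsilon N'$. Its centered conditional expectations on these single variables are orthogonal and have equal norms. Bessel's inequality gives
$$\mathbb E_{x_i}(F_i-F_{i-1})^2\le\frac{r^2}{\epsilon N'}\le\frac{r^3\delta}{\epsilon}.$$
With the first $i-1$ outputs fixed, $\Delta_i$ is an average of these increments, so it obeys the same bound.

By Chebyshev's inequality, the set $S=\{x_i:|\Delta_i|>\alpha^2\}$ then has measure at most $B\delta$, where $B=r^3/(\epsilon\alpha^4)$. Also $\Delta_i^*\le r1_S$. Using (12) and $N\delta\le2$,
$$\sum_{i=1}^N\|G_i\Delta_i^*\|_2^2\le130\,r^2B^2\eta^{1/3}.$$
Neither $B$ nor $\alpha$ depends on $\eta$ or $\delta$. For small $\eta$, Lemma 10 gives $\operatorname{val}(W)\le(\ln r)/\ell+2\epsilon$. ∎

## Appendix E: Limitations

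All results concern the order-one Vendi score of unit-norm samples. They do not address facility location or test accuracy.

Theorem 3 is asymptotic. With our parameters it improves on Proposition 2 only for very large $r$, and we have not optimized its running time.

Theorem 6 relies on the stated complexity assumptions, and excluding randomized algorithms also requires $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The dimension of its instances grows with the input.

Proposition 1 concerns the exact greedy rule rather than its stochastic variant. As a worst-case result, it is compatible with the good empirical behavior reported in [1].
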